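\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}
\usepackage{tikz}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\map}{\mathrm{MAP}}
\newcommand{\sort}{\mathrm{sort}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}

\title{A Short Proof for the Complexity of Reasoning\\ with FODD and Min/Max GFODD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized First Order Decision Diagrams (GFODD) represent numerical functions of relational structures. Hescott and Khardon classified their evaluation, satisfiability, equivalence, edge removal and value problems within the polynomial hierarchy. The classification assumes min and max aggregation, a fixed number of alternations, bounded arity, and a bound on model size given in unary; the size bound is not needed for FODDs, which use only max. Their proof consists of several reductions, with many gadgets to control the model and keep the diagrams sorted. We give a short proof of the whole classification. Every lower bound is derived from one diagram with leaf values $0,1,2$, and one lemma takes care of sorting. The hard instances use only equality and a single binary predicate, except for satisfiability of diagrams with only min aggregation, where, as in the original proof, constants are also used.
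\end{abstract}

\section{Introduction}

Satisfiability in first order logic is undecidable, over arbitrary structures and over finite ones \cite{BGG97}. It becomes decidable when the input limits the number of objects, and one can then ask how its cost depends on the quantifier prefix. The same question arises for first order versions of binary decision diagrams \cite{Bryant86}. Two of these, FODDs \cite{WJK08} and GFODDs \cite{JKK11}, were designed for decision theoretic planning. They replace the quantifiers by aggregation operators such as $\max$ and $\min$, and the quantifier-free part by a graph with numerical leaves. The tests in this graph must be {\em sorted}, that is, they must follow a fixed order along every path.

Hescott and Khardon \cite{HK14} determined the complexity of reasoning with these diagrams. Fix $k\geq 1$ and consider diagrams with $k$ alternating blocks of $\max$ and $\min$, over predicates of bounded arity. Suppose that each problem that searches over models is given a bound on their size in unary. The classification, which we prove again in this paper, is as follows.

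(1) Evaluation is $\Sigma_k^p$-complete if the first block is $\max$, and $\Pi_k^p$-complete if it is $\min$.

(2) Satisfiability is $\Sigma_k^p$-complete if the first block is $\max$, and $\Sigma_{k+1}^p$-complete if it is $\min$. For a single $\min$ block this assumes that the input may use any number of constants; with no constants that case is in NP.

(3) For either first block, equivalence is $\Pi_{k+1}^p$-complete, even when one diagram results from the other by redirecting one edge to zero. Deciding whether a diagram attains a given value is $\Sigma_{k+1}^p$-complete.

The upper bounds permit constants and unsorted diagrams. The lower bounds hold for sorted diagrams and, apart from the case noted in (2), without constants. For FODDs, which have a single $\max$ block, all of this remains true with no size bound.

The difficulty lies in the lower bounds. In \cite{HK14} they come from Hamiltonian path, 3SAT, the arrowing problem of Ramsey theory \cite{Schaefer01}, and several reductions from quantified Boolean formulas (QBF). The longest reductions use gadgets to fix the number of objects, to name each object by its own unary predicate, and to make a binary predicate symmetric. They are verified by an induction over the quantifier blocks and a case analysis of unintended models. We replace all of these by one construction, which rests on three observations.

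First, sorting can be separated from the reduction. A diagram over one predicate becomes sorted if every node gets a private copy of its first argument. When all copies are aggregated {\em innermost}, they can be eliminated in one step, with no induction over blocks. Second, unintended models need not be excluded. It suffices that in every model the diagram returns either zero or the correct answer for {\em some} assignment to the outer block of the QBF, and one chain of tests ensures this. Third, if a diagram with leaves $0,1,2$ has just one edge into the leaf $1$, then its value, equivalence and edge removal questions coincide. As a by-product, the hard instances need only equality and one binary predicate, whereas the GFODD equivalence reduction of \cite{HK14} uses a number of predicates that grows with the input.

Several ingredients are taken from \cite{HK14}: copies of variables enforced by equality tests with default exits, complementation, storing the outer block of the QBF in the model, and relating equivalence to the value $1$ of a three-valued diagram. Our upper bounds and small model argument are essentially theirs, and are included to make the proof complete. Simulating Boolean quantifiers by quantifiers over objects is classical \cite{Stockmeyer76,Vardi82}. Beame et al.\ \cite{BVGS15} use a similar encoding of an assignment, by edges from a distinguished object into a path. They also show that, with unrestricted alternation, first order satisfiability over a domain whose size is given in unary is PSPACE-complete; see \cite{RS17} for other logics over fixed domains. Equivalence of FODDs is related to entailment between existential conjunctions of literals, which is also $\Pi_2^p$-complete (see \cite{MST12}). The only outside result that our proof uses is the standard description of the polynomial hierarchy by quantifiers.

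Section~\ref{sec:prelim} gives the definitions and two lemmas on transforming diagrams. Section~\ref{sec:gfodd} presents the construction and proves (1)--(3). Section~\ref{sec:fodd} removes the size bound for FODDs, and Section~\ref{sec:discussion} discusses the scope of the argument.

\section{Diagrams and their Computational Problems}
\label{sec:prelim}

We work in the setting of \cite{HK14}. A signature has constants and predicates, and the arities are bounded by a fixed number. An atom is an equality or a predicate applied to variables and constants. The signature of an instance consists of the symbols that occur in it.

\subsection{Syntax}

A GFODD, or {\em diagram}, consists of a graph and an aggregation list. The graph is rooted, directed and acyclic. Each internal node tests an atom and has a true edge and a false edge. Each leaf holds a non-negative rational number, and we identify leaves of equal value. The aggregation list arranges the variables in a sequence and attaches $\max$ or $\min$ to each. The diagram is {\em $\max$-$k$-alternating} if the list has $k$ alternating blocks starting with $\max$, and {\em $\min$-$k$-alternating} if it has $k$ alternating blocks starting with $\min$. We call this its {\em class}. A FODD is a $\max$-$1$-alternating diagram. A diagram is {\em binary} if its leaves are in $\{0,1\}$.

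Fix an order on the predicates, including equality, and an order on the terms in which constants precede variables. Atoms are compared first by predicate and then lexicographically by arguments. A diagram is {\em sorted} if the atoms strictly increase along every path. This order is unrelated to the order of the aggregation list.

\subsection{Semantics}

An interpretation $I$ has a nonempty domain of objects and gives meanings to the constants and predicates. A valuation of the variables in $I$ determines a path through the graph of $B$, and hence a leaf value. The number $\map_B(I)$ is obtained by applying the operators of the aggregation list to this value, innermost first, with each variable ranging over the domain. Thus $\map_B(I)$ is always one of the leaf values. A binary diagram can be read as a prenex sentence, with $\max$ as $\exists$ and $\min$ as $\forall$. We identify true with $1$ and false with $0$.

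\subsection{Computations with Diagrams}

We use two operations on leaves. The {\em threshold} $B^{\geq V}$ is obtained from $B$ by changing the leaf values that are at least $V$ to $1$, and the others to $0$. If no leaf exceeds $K$, the {\em complement} $K-B$ is obtained by changing each leaf value $v$ to $K-v$ and exchanging $\max$ with $\min$. Both operations keep a sorted diagram sorted.

\begin{lemma}
\label{lem:leaves}
For every $I$, the diagram $B^{\geq V}$ is true in $I$ iff $\map_B(I)\geq V$. Moreover, $\map_{K-B}(I)=K-\map_B(I)$.
\end{lemma}
\begin{proof}
A nondecreasing function commutes with $\max$ and $\min$ on finite sets of numbers, and a nonincreasing function exchanges them. Apply this to each operator of the list.
\end{proof}

The next lemma deals with node ordering once and for all. It is the numerical form of the familiar rule that $\varphi(a)$ is equivalent both to $\exists v\,(v=a\wedge\varphi(v))$ and to $\forall v\,(v=a\rightarrow\varphi(v))$.

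\begin{lemma}
\label{lem:sort}
Let $B$ be a diagram with at least one aggregation block, all of whose tests use one binary predicate $R$. In polynomial time we can construct a sorted diagram $\sort(B)$ of the same class, using $R$, equality and no new constants, such that $\map_{\sort(B)}(I)=\map_B(I)$ for all $I$. The leaves are unchanged, and only the least or the greatest leaf gains incoming edges.
\end{lemma}
\begin{proof}
Number the internal nodes $1,\ldots,s$ in topological order, and let node $t$ test $R(a_t,b_t)$. Take new variables $v_1\prec\cdots\prec v_s$, append them to the innermost block, and change the test at node $t$ to $R(v_t,b_t)$. Above the old root put the chain of tests
\[
v_1=a_1,\quad v_2=a_2,\quad \ldots,\quad v_s=a_s .
\]
Their true edges lead along the chain to the old root. Their false edges lead to the least leaf if the innermost block is $\max$, and to the greatest leaf if it is $\min$. Along every path the equalities precede the $R$ atoms, and within each of these two groups the first argument increases. So the diagram is sorted, with equality ordered before $R$.\footnote{If the opposite order is prescribed, put a copy of the chain directly above each leaf instead. The value is preserved for the same reason, and each leaf other than the least and the greatest then has exactly one incoming edge.}

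Fix $I$ and a valuation of the old variables. Exactly one choice of $v_1,\ldots,v_s$ passes the chain, and it reaches the leaf that the valuation reaches in $B$. Every other choice gives the least value under $\max$, or the greatest value under $\min$, and so has no effect. Aggregating over $v_1,\ldots,v_s$ therefore returns the leaf value of $B$, and the remaining operators are those of $B$.
\end{proof}

\subsection{Complexity Theory Notation}

We write $\Sigma_1^p=\mathrm{NP}$ and $\Sigma_{k+1}^p=\mathrm{NP}^{\Sigma_k^p}$, and $\Pi_k^p$ for the class of complements of $\Sigma_k^p$ languages. Hardness refers to polynomial time many-one reductions. Throughout, $k\geq 1$ is fixed.

\begin{theorem}[Stockmeyer \cite{Stockmeyer76}, Wrathall \cite{Wrathall76}]
\label{thm:ph}
A language is in $\Sigma_k^p$ iff it is defined by $k$ alternating quantifiers over strings of polynomial length, starting with $\exists$, followed by a polynomial time test. Deciding the truth of a closed QBF $\exists\xx_1\forall\xx_2\cdots Q_k\xx_k\,f$ is $\Sigma_k^p$-complete, where the $\xx_i$ are blocks of Boolean variables and $f$ is a formula over $\wedge,\vee,\neg$. The dual statements hold for $\Pi_k^p$.
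\end{theorem}

\subsection{Computational Problems}

An interpretation in the input is finite and is given by tables. The bound $N\geq 1$ is always written in unary. Since arities are bounded, an interpretation with at most $N$ objects then has a description of polynomial length.

\begin{definition}[Evaluation]
The input is $(B,I,V)$, and the question is whether $\map_B(I)\geq V$.
\end{definition}

\begin{definition}[Value and Satisfiability]
In Value the input is $(B,N,V)$, and the question is whether $\map_B(I)=V$ for some $I$ with at most $N$ objects. Satisfiability is the case in which $B$ is binary and $V=1$.
\end{definition}

\begin{definition}[Equivalence and Edge Removal]
In Equivalence the input is $(B_1,B_2,N)$, where the diagrams share their aggregation list. The question is whether $\map_{B_1}(I)=\map_{B_2}(I)$ for every $I$ with at most $N$ objects. Edge Removal is the case in which $B_2$ is $B_1$ with one edge redirected to the leaf $0$.
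\end{definition}

\section{The Complexity of Reasoning with GFODD}
\label{sec:gfodd}

All our reductions start from a QBF with $n\geq 0$ free variables,
\[
\Phi(y_1,\ldots,y_n)\;=\;\exists\xx_1\forall\xx_2\cdots Q_k\xx_k\ f(y_1,\ldots,y_n,\xx_1,\ldots,\xx_k).
\]
By conjoining tautologies we may assume that every block is nonempty and every variable occurs in $f$. By Theorem~\ref{thm:ph}, deciding whether $\Phi$ is true is $\Sigma_k^p$-hard when $n=0$. When $n$ is part of the input, deciding whether $\Phi(\alpha)=1$ for all $\alpha\in\{0,1\}^n$ is $\Pi_{k+1}^p$-hard, and so deciding whether $\Phi(\alpha)=0$ for some $\alpha$ is $\Sigma_{k+1}^p$-hard.

\paragraph{The construction:}
We use one binary predicate $R$. The variables of the diagram are those of $\Phi$, now ranging over objects, and three more, $r$, $y_0$ and $z$. Let $f^R$ be $f$ with each variable $u$ replaced by the atom $R(r,u)$. Define the {\em guard}
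\[
G\;=\;\neg R(r,r)\wedge R(r,y_0)\wedge R(y_0,y_1)\wedge\cdots\wedge R(y_{n-1},y_n).
\]
A {\em solution} of $G$ in $I$ is a choice of objects for $r,y_0,\ldots,y_n$ that satisfies $G$. The diagram $M$, shown in Figure~\ref{fig:M}, is
\[
M\;=\;\max_{r,y_0,\ldots,y_n}\ \max_z\ \max_{\xx_1}\ \min_{\xx_2}\ \cdots\
\begin{cases}
0 & \text{if } \neg G,\\
1 & \text{if } G\wedge\neg R(r,z),\\
2f^R & \text{if } G\wedge R(r,z),
\end{cases}
\]
where $\xx_i$ is aggregated by $\max$ for odd $i$ and by $\min$ for even $i$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  test/.style={draw,rounded corners,minimum height=8mm,minimum width=17mm},
  leaf/.style={draw,minimum size=6mm}]
\node[test] (g) at (0,0) {$G$};
\node[test] (z) at (3.2,0) {$R(r,z)$};
\node[test] (f) at (6.4,0) {$f^R$};
\node[leaf] (two) at (9.1,0) {$2$};
\node[leaf] (za) at (0,-1.6) {$0$};
\node[leaf] (one) at (3.2,-1.6) {$1$};
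\node[leaf] (zb) at (6.4,-1.6) {$0$};
\draw[->] (g) -- node[above] {\small true} (z);
\draw[->] (z) -- node[above] {\small true} (f);
\draw[->] (f) -- node[above] {\small true} (two);
\draw[->] (g) -- node[right] {\small false} (za);
\draw[->,very thick] (z) -- node[right] {\small false} (one);
\draw[->] (f) -- node[right] {\small false} (zb);
\end{tikzpicture}
\caption{The graph of $M$. The boxes $G$ and $f^R$ are subgraphs, and $R(r,z)$ is a single node. The bold edge is the only one that enters the leaf $1$.}
\label{fig:M}
\end{figure}

The subgraphs for $G$ and $f^R$ are built in the usual way, with one node for each occurrence of an atom. For $\neg g$, exchange the two exits of $g$. For $g\wedge h$, send the true exit of $g$ to $h$, and for $g\vee h$, send the false exit of $g$ to $h$. Thus $M$ has linear size, is $\max$-$k$-alternating, and has exactly one edge into the leaf $1$.

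For $\alpha\in\{0,1\}^n$, let $I_\alpha$ have the $n+2$ objects $-1,0,1,\ldots,n$. Its relation $R$ consists of the path $-1\to 0\to 1\to\cdots\to n$ and an edge $-1\to i$ for each $i\geq 1$ with $\alpha_i=1$.

For example, let $\Phi(y_1)=\exists x\,(x\vee y_1)\wedge(\neg x\vee y_1)$, which is equivalent to $y_1$. Then $I_0$ is the path $-1\to 0\to 1$, and $I_1$ has the additional edge $-1\to 1$. The next lemma shows that $M$ has value $1$ on $I_0$ and value $2$ on $I_1$.

\begin{lemma}
\label{lem:main}
The diagram $M$ has the following properties.
\\
(C1) For every $\alpha\in\{0,1\}^n$, $\map_M(I_\alpha)=1+\Phi(\alpha)$.
\\
(C2) Let $I$ be any interpretation. If $G$ has no solution in $I$ then $\map_M(I)=0$. Otherwise $\map_M(I)=1+\Phi(\alpha)$ for some $\alpha\in\{0,1\}^n$.
\end{lemma}
\begin{proof}
Fix $I$ and objects for $r,y_0,\ldots,y_n$, and aggregate over the other variables. If the objects do not form a solution, the result is $0$. Suppose they do. For an object $o$ let $\tau(o)$ be the truth value of $R(r,o)$, and say that the solution {\em spells} $\alpha=(\tau(y_1),\ldots,\tau(y_n))$. The guard gives $\tau(r)=0$ and $\tau(y_0)=1$, so $\tau$ maps the domain onto $\{0,1\}$. The leaf reached depends on the remaining variables only through their images under $\tau$. Aggregating them over the domain is therefore the same as aggregating their images over $\{0,1\}$. Hence aggregation over $\xx_1,\ldots,\xx_k$ gives $1$ when $\tau(z)=0$, and $2\Phi(\alpha)$ when $\tau(z)=1$. The maximum over $z$ is
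\[
\max\{1,\,2\Phi(\alpha)\}=1+\Phi(\alpha).
\]
Taking the maximum over $r,y_0,\ldots,y_n$ proves C2.

A solution in $I_\alpha$ is a walk with $n+1$ edges. There are $n+2$ objects and every edge goes to a larger number, so the only such walk is $-1,0,\ldots,n$. This walk is a solution and it spells $\alpha$, which proves C1.
\end{proof}

From now on let $S=\sort(M)$. By Lemma~\ref{lem:sort}, $S$ is sorted and $\max$-$k$-alternating, has the same value as $M$ in every interpretation, and has exactly one edge into the leaf $1$. Claims C1 and C2 immediately give the following.

\begin{corollary}
\label{cor:values}
Let $b\in\{0,1\}$. If $\Phi(\alpha)=b$ for some $\alpha$, then $M$ and $S$ take the value $1+b$ in an interpretation with $n+2$ objects. Otherwise they take this value in no interpretation of any size.
\end{corollary}

We now go through the problems. In the five theorems below, membership holds for all diagrams of the stated class, sorted or not. Hardness holds for sorted diagrams over $R$ and equality. These diagrams are binary except in Theorem~\ref{thm:value}, and have no constants except in the case $k=1$ of Theorem~\ref{thm:minsat}. The size bound is always $N=n+2$, the number of tests in the guard.

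\begin{theorem}
\label{thm:eval}
Evaluation is $\Sigma_k^p$-complete for $\max$-$k$-alternating diagrams and $\Pi_k^p$-complete for $\min$-$k$-alternating diagrams.
\end{theorem}
\begin{proof}
Let $\ww_1,\ldots,\ww_k$ be the blocks of $B$. By Lemma~\ref{lem:leaves}, $\map_B(I)\geq V$ iff
\begin{equation}
\label{eq:eval}
Q_1\ww_1\cdots Q_k\ww_k\ [\text{the leaf reached in $I$ has value at least $V$}],
\end{equation}
where $Q_i$ is $\exists$ for a $\max$ block and $\forall$ for a $\min$ block. The condition in brackets is checked by following one path, so Theorem~\ref{thm:ph} gives membership.

For hardness take $n=0$, and let $\epsilon$ be the empty assignment. By C1, $S^{\geq 2}$ is true in $I_\epsilon$ iff $\Phi$ is true. The $\min$-$k$-alternating diagram $1-S^{\geq 2}$ is true in $I_\epsilon$ iff $\Phi$ is false. In both cases we use $V=1$.
\end{proof}

\begin{theorem}
\label{thm:maxsat}
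Satisfiability is $\Sigma_k^p$-complete for $\max$-$k$-alternating diagrams.
\end{theorem}
\begin{proof}
For membership, the choice of $I$ joins the first existential block of (\ref{eq:eval}). For hardness take $n=0$. By Corollary~\ref{cor:values} with $b=1$, $S^{\geq 2}$ is satisfiable iff $\Phi$ is true.
\end{proof}

The remaining reductions let $n$ vary, and all of them ask whether $S$ takes the value $1$.

\begin{theorem}
\label{thm:equiv}
Equivalence and Edge Removal are $\Pi_{k+1}^p$-complete, both for $\max$-$k$-alternating and for $\min$-$k$-alternating diagrams.
\end{theorem}
\begin{proof}
The number $\map_B(I)$ can be found with one Evaluation query for each leaf of $B$. To show that two diagrams differ, guess $I$ with at most $N$ objects and compute both values in this way. Hence non-equivalence is in $\mathrm{NP}^{\Sigma_k^p}=\Sigma_{k+1}^p$.

For hardness let $B$ be $S$ in the $\max$ case and $2-S$ in the $\min$ case. In both cases $B$ has leaves $0,1,2$ and exactly one edge into the leaf $1$. Redirecting this edge to $0$ turns $B^{\geq 1}$ into $B^{\geq 2}$, so this pair is an instance of Edge Removal. By Lemma~\ref{lem:leaves} the two diagrams differ on $I$ iff $\map_B(I)=1$, that is, iff $\map_S(I)=1$. By Corollary~\ref{cor:values} with $b=0$, they are equivalent iff $\Phi(\alpha)=1$ for all $\alpha$.
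\end{proof}

\begin{theorem}
\label{thm:value}
Value is $\Sigma_{k+1}^p$-complete, both for $\max$-$k$-alternating and for $\min$-$k$-alternating diagrams.
\end{theorem}
\begin{proof}
For membership, guess $I$ and compute $\map_B(I)$ as above. For hardness, each of $S$ and $2-S$ takes the value $1$ iff $\Phi(\alpha)=0$ for some $\alpha$.
\end{proof}

\begin{theorem}
\label{thm:minsat}
Satisfiability is $\Sigma_{k+1}^p$-complete for $\min$-$k$-alternating diagrams when $k\geq 2$. When $k=1$ it is $\Sigma_2^p$-complete if the input may use any number of constants, and it is in NP if there are no constants.
\end{theorem}
\begin{proof}
For membership in $\Sigma_{k+1}^p$, guess $I$ and make one Evaluation query.

For hardness, let $C=1-M^{\geq 2}$. This diagram is $\min$-$k$-alternating, and it is true in $I$ iff $\map_M(I)\leq 1$. By C2,
\[
\map_M(I)=1 \quad\Longleftrightarrow\quad \text{$G$ has a solution in $I$ and $C$ is true in $I$.}
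\]
Let $G'$ be a copy of $G$ on new terms $r',y_0',\ldots,y_n'$. Form $D$ by putting $G'$ above the graph of $C$, with its true exit leading to the root of $C$ and its false exit to $0$.

If $k\geq 2$, let the new terms be variables in the second block of $C$, which is a $\max$ block. Since $G'$ and $C$ share no variables, the usual prenex rules show that $D$ is equivalent to $(\exists r',y_0',\ldots,y_n'\ G')\wedge C$. So $D$ is true in $I$ iff $\map_M(I)=1$. If $k=1$, let the new terms be constants. Then $D$ is true in $I$ for some assignment of objects to these constants iff $\map_M(I)=1$. In either case $\sort(D)$ is $\min$-$k$-alternating, and by Corollary~\ref{cor:values} it is satisfiable iff $\Phi(\alpha)=0$ for some $\alpha$.

Finally, a universal sentence without constants that holds in $I$ also holds in the restriction of $I$ to any one object. So for $k=1$ without constants it suffices to guess an interpretation with one object and follow the path of its only valuation.
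\end{proof}

The results of \cite{HK14} for first order logic follow from the same construction.

\begin{corollary}
The statements on Evaluation, Satisfiability and Equivalence in Theorems~\ref{thm:eval}, \ref{thm:maxsat}, \ref{thm:equiv} and~\ref{thm:minsat} hold for function-free prenex $\Sigma_k$ and $\Pi_k$ sentences in place of $\max$-$k$- and $\min$-$k$-alternating diagrams, under the same assumptions on arity, model size and constants.
\end{corollary}
\begin{proof}
The algorithms need only that the quantifier-free part can be evaluated in polynomial time. In the reductions, omit the sorting step. The diagrams $M^{\geq 1}$ and $M^{\geq 2}$ are sentences with quantifier-free parts $G\wedge(\neg R(r,z)\vee f^R)$ and $G\wedge R(r,z)\wedge f^R$. The other binary diagrams are obtained from these by negation and by conjunction with $G'$.
\end{proof}

\section{The Complexity of Reasoning with FODD}
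\label{sec:fodd}

For FODDs the problems are posed with no bound $N$, so that $I$ ranges over all interpretations. The two diagrams in Equivalence may also have different variables, which does not affect the algorithm of Theorem~\ref{thm:equiv}. All that we still need is a small model property.

\begin{lemma}
\label{lem:small}
Let $B_1$ and $B_2$ be FODDs with $m\geq 1$ variables and constants in total. For every $I$ there is an $I'$ with at most $m$ objects such that $\map_{B_1}(I')=\map_{B_1}(I)$ and $\map_{B_2}(I')\leq\map_{B_2}(I)$.
\end{lemma}
\begin{proof}
Choose a valuation that attains $\map_{B_1}(I)$. Let $I'$ be the restriction of $I$ to the objects used by this valuation or named by constants. Every valuation in $I'$ reaches the same leaf as it does in $I$, so neither maximum increases. The chosen valuation is still available for $B_1$.
\end{proof}

\begin{theorem}
For FODDs with no bound on model size, Evaluation and Satisfiability are NP-complete, Equivalence and Edge Removal are $\Pi_2^p$-complete, and Value is $\Sigma_2^p$-complete. Hardness holds for sorted diagrams over $R$ and equality, without constants.
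\end{theorem}
\begin{proof}
Evaluation is the case $k=1$ of Theorem~\ref{thm:eval}. For the other problems, Lemma~\ref{lem:small} shows that imposing the bound $N=m$ does not change the answer. (When two diagrams differ on $I$, take $B_1$ to be the one with the larger value.) Membership thus follows from Theorems~\ref{thm:maxsat}--\ref{thm:value}. The reductions in those theorems remain correct without the bound, because Corollary~\ref{cor:values} covers interpretations of every size.
\end{proof}

Complementing both diagrams with a common $K$ shows that Equivalence of $\min$-$1$-alternating diagrams is also $\Pi_2^p$-complete with no size bound.

\section{Discussion}
\label{sec:discussion}

We have derived the classification of \cite{HK14} from one diagram, whose nonzero values are exactly the numbers $1+\Phi(\alpha)$. This also explains the pattern of the results. Asking for the value $2$ means asking whether $\exists\alpha\,\Phi(\alpha)$, and the choice of $\alpha$ merges with the first block of $\Phi$. Asking for the value $1$ means asking whether $\exists\alpha\,\neg\Phi(\alpha)$, which has one more alternation. Satisfiability of $\max$ diagrams is a question of the first kind. Value, non-equivalence and satisfiability of $\min$ diagrams can express the second.

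The signature of the hard instances grows with the input only in the case $k=1$ of Theorem~\ref{thm:minsat}, and there it must grow unless the hierarchy collapses. Indeed, a model of a universal sentence can be restricted to the objects named by constants, or to one object if there are no constants. Over a fixed signature this leaves a bounded number of interpretations to evaluate, so the problem is in co-NP.

The argument is specific to $\min$ and $\max$. Sums and averages do not commute with thresholds, and they depend on how many objects represent each truth value. Diagrams with these operators would need a construction that controls such multiplicities.

\end{document}
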